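# Limits of reachability methods for the unbounded verification of privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirschi, Baelde and Delaune proved that two conditions, well-authentication and frame opacity, imply unlinkability and anonymity for unboundedly many sessions. They suggested that frame opacity might in turn be verified by reachability queries and syntactic checks. We show that no sound method of this kind is complete if it asks secrecy and correspondence queries about the protocol under study, with no attacker knowledge or message disequality on existentially quantified data. We construct two-message protocols without tests, over pairs and encryption with non-failing projections and decryption, in which every violated query $q$ of this kind has an attack with at most $2|q|$ sessions. All these queries are decidable, yet frame opacity, unlinkability and anonymity coincide and are undecidable.

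We also show that frame opacity and unlinkability are undecidable for well-authenticating protocols that use only pairs and a MAC which is never verified. When each tag device runs its sessions sequentially, these protocols give a strict hierarchy of unlinkability games. In that setting three-agent games miss attacks, as the same authors suspected.

## 1 Introduction

Symbolic analysis of security protocols deals with two kinds of properties. Secrecy and authentication speak about one execution at a time, and are expressed as reachability queries. Unlinkability and anonymity say that an attacker cannot tell two systems apart [2], and are much harder to verify automatically.

Hirschi, Baelde and Delaune [14] narrowed this gap for two-party protocols with two sufficient conditions. *Well-authentication* is a reachability property. *Frame opacity* is still an equivalence: the messages of each execution must be indistinguishable from idealised messages that do not depend on identities. The method has since been extended to stateful protocols [3], and was recently applied to Bluetooth and Wi-Fi [16].

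Their paper leaves two expectations open. The first is that reachability and syntactic checks should suffice for frame opacity too, which would remove equivalences from the method altogether [14, §8]. The second is that games with three agents fail to capture unlinkability [14, §3.3].

**Our contribution.** We give a limit to the first expectation and confirm the second for sequential devices.

- We construct well-authenticating protocols for which all queries of Definition 1 are decidable, while frame opacity, unlinkability and anonymity are undecidable (Theorem 1). These queries include secrecy, nested correspondences and uniqueness of outputs. Hence every sound verifier that combines them with computable checks fails on infinitely many frame-opaque protocols (Corollary 1). The construction uses a system-wide public key and operations that never fail.
- With pairs and one free MAC symbol, frame opacity and unlinkability remain undecidable, even if the only conditional splits an input into four fields (Theorem 2). For every $N$, one such protocol is private when at most $N$ sequential devices share a key, and is linkable when $N+1$ do (Corollary 2).

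**The two constructions.** In the first, a tag compares its key with an encrypted key and returns the encrypted result. Further sessions compute on that result, still under encryption. Privacy fails exactly when the computation can reach a visible outcome. The attacker can also encrypt any intermediate state himself, which produces the same outcome and teaches him nothing. A query inspects boundedly many steps, so its attacks can always start from such a forgery. Frame opacity depends on where the computation really started.

In the second, each MAC certifies one step of a computation and contains a copy of the MAC for the previous step. Nobody checks this copy. But if the attacker holds two consecutive MACs, he must have obtained all the earlier ones.

**Some related work.** The closest result is due to Chrétien, Cortier and Delaune [9]. They prove that trace equivalence is undecidable for a class of ping-pong protocols in which secrecy is decidable. This relies on non-determinism, and equivalence is decidable for the deterministic protocols of their class. It therefore does not apply to frame opacity, which compares two executions step by step. Our separation holds for this step-by-step comparison, between a protocol and itself with fresh keys, and covers correspondences as well as secrecy. See [8] for a survey.

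Deduction and static equivalence have been separated by purpose-built equational theories [1, 5]. Our theory is subterm convergent, so both are decidable [1]. It is classical that information flow is not a property of single traces [10], but this does not constrain a verifier that reads the protocol before choosing its queries. Privacy can also be expressed as reachability in a richer system that tracks several possible worlds [13]. Our result does not concern such encodings.

Several ingredients are borrowed. Encodings of Post's problem in protocols go back to Even and Goldreich [12]. Shrinking attacks by replacing irrelevant subterms is standard [18]. Our overlapping MACs adapt the idea behind undecidability for tree automata with equality constraints [11, Ch. 4]. Millen [17] gave a secrecy attack that needs parallel sessions. Two- and three-agent games are studied by Brusó et al. [6, 7].

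**Outline.** Sections 2 and 3 fix the model and the properties. Sections 4 and 5 present the two constructions, and Section 6 discusses their limitations. The bound on attacks against queries is proved in the Appendix.

## 2 Modelling protocols

We work in the model of [14] and recall the part that we need.

### 2.1 Term algebra

*Messages* are ground terms built from names and constructors, modulo equations. A *frame* $\phi$ maps handles to the messages output so far. A *recipe* is built from handles and public symbols, which include infinitely many constants but no names. A message is *deducible* if it is the value of a recipe. Two frames with the same handles are *statically equivalent*, written $\phi\sim\psi$, if the same recipes succeed in both and the same pairs of recipes have equal values.

We use two fixed signatures. In $\Sigma_{\mathsf{enc}}$ all symbols are constructors, subject to

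$$\mathsf{proj}_i(\langle x_1,x_2\rangle)=x_i,\qquad \mathsf{dec}(\mathsf{enc}(x,y),y)=x,\qquad \mathsf{adec}(\mathsf{aenc}(x,z))=x.$$

Here $\mathsf{aenc}(x,z)$ is encryption with randomness $z$ under a fixed public key. Accordingly, $\mathsf{adec}$ is private and all other symbols are public. Oriented from left to right, the equations are convergent. We identify a message $t$ with its normal form $t{\downarrow}$.

The signature $\Sigma_{\mathsf{mac}}$ has pairs, constants, a binary constructor $\mathsf{mac}$, and no equations. Its projections are destructors, which fail on non-pairs. All its symbols are public. In both signatures, tuples are right-nested pairs.

### 2.2 Processes and runs

A protocol $\Pi$ has an initiator $\mathcal I$, the *reader*, and a responder $\mathcal R$, the *tag*. They use distinct public channels. In our protocols only the tag has an identity parameter, its *key* $k$. Each role also has session parameters, its *nonces*. We consider the processes

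$$\begin{aligned}
\mathcal M_\Pi&=\ !\,\mathsf{new}\,\bar n_I.\,\mathcal I\ \mid\ !\,\mathsf{new}\,k.\ !\,\mathsf{new}\,\bar n_R.\,\mathcal R,\\
\mathcal S_\Pi&=\ !\,\mathsf{new}\,\bar n_I.\,\mathcal I\ \mid\ !\,\mathsf{new}\,k.\ \mathsf{new}\,\bar n_R.\,\mathcal R,\\
\mathcal M_{\Pi,k}&=\ \mathcal M_\Pi\ \mid\ !\,\mathsf{new}\,\bar n_R.\,\mathcal R\{k\mapsto \mathsf{id}_0\},
\end{aligned}$$

where $\mathsf{id}_0$ is a fresh public constant. We omit the empty conditionals required by the grammar of [14].

Finitely many *events* may be placed anywhere in the roles. An event records its label, the parameters of its session and the inputs of that session so far. A *run* is the finite sequence of inputs, outputs and events in an execution. We call these its *steps*. Each input must be deducible from the earlier outputs. The sessions of a run are those that perform a step.

## 3 Modelling security properties

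### 3.1 Privacy and its sufficient conditions

Two processes are *trace equivalent*, written $\approx$, if every execution of either is matched by an execution of the other with the same observable actions and a statically equivalent frame. *Unlinkability* is $\mathcal M_\Pi\approx\mathcal S_\Pi$. *Anonymity* with respect to $k$ is $\mathcal M_{\Pi,k}\approx\mathcal M_\Pi$.

An *idealisation* assigns to each output of a role a term over name variables and the earlier inputs of that role. The *idealised frame* of an execution is obtained by replaying it with the same recipes, using these terms as outputs and fresh names for the name variables of each session. *Frame opacity* holds on a process if, for every execution, the idealised frame is defined and statically equivalent to the real one. For roles without let-bound variables, the *syntactical* idealisation keeps each output term and turns the key and the nonces into name variables.

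A conditional is *safe* if it only applies public symbols to earlier inputs and outputs of its role. Well-authentication constrains only the other conditionals, so it holds when all conditionals are safe.

**Theorem ([14, Theorem 1]).** *If well-authentication and frame opacity hold on $\mathcal M_\Pi$, then $\Pi$ is unlinkable. If they hold on $\mathcal M_{\Pi,k}$, then $\Pi$ is also anonymous with respect to $k$.*

### 3.2 Reachability queries

Queries have message variables and position variables, the latter ranging over the steps of a run. Their terms may use every function symbol, including private ones, but no names. The atom $\mathsf{ev}(\bar t)@i$ says that step $i$ is the event $\mathsf{ev}(\bar t)$. The atom $\mathsf K(t)@i$ says that $t$ is deducible after step $i$, and $\mathsf K(t)$ that it is deducible at the end of the run.

**Definition 1.** A *query* is a closed formula
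$$q\ =\ \forall\,\bar\imath,\bar x.\ \big(\Phi\Rightarrow\exists\,\bar\jmath,\bar y.\ \Psi\big).$$
The *premise* $\Phi$ is a conjunction of literals of the forms
$$\mathsf{ev}(\bar t)@i,\quad t=t',\quad i<i',\quad i=i',\quad t\ne t',\quad \mathsf K(t)@i,\quad \mathsf K(t),\quad\neg\mathsf K(t).$$
The *conclusion* $\Psi$ is built with $\wedge$, $\vee$ and $\mathsf{false}$ from atoms of the first four forms. A query *holds* on a process if it is true in every run. We write $|q|$ for its number of symbols.

An event carrying computed data, such as an output, is expressed by adding equalities. If a conclusion uses $\mathsf K(t)$ or $t\neq t'$ on universal variables only, a case distinction moves these literals to the premise.

**Example 1.** Secrecy of $k$ is $\mathsf{ev}(k,\bar n)@i\wedge\mathsf K(k)\Rightarrow\mathsf{false}$. Nested correspondences [4], which are used to check well-authentication in [14, §5.2], have the shape
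$$\mathsf{ev}_1(\bar t_1)@i\ \Rightarrow\ \exists j,j',\bar y.\ \mathsf{ev}_2(\bar t_2)@j\wedge \mathsf{ev}_3(\bar t_3)@j'\wedge j'<j\wedge j<i.$$
The query $\mathsf{ev}(\bar x)@i\wedge\mathsf{ev}(\bar x')@i'\wedge t(\bar x)=t(\bar x')\Rightarrow i=i'$ says that different sessions compute different values of $t$.

## 4 Frame opacity does not reduce to queries

### 4.1 The protocols

An *instance* $P$ is a list of pairs of words $(u_0,v_0),\dots,(u_r,v_r)$ over $\{a,b\}$, in which the pairs numbered $1,\dots,r$ are distinct. For a possibly empty word $w=i_1\cdots i_N$ over $\{1,\dots,r\}$, put
$$u(w)=u_{i_N}\cdots u_{i_1}u_0,\qquad v(w)=v_{i_N}\cdots v_{i_1}v_0.$$
We call $w$ a *solution* if $u(w)=v(w)$. Up to reversal, this is the modified Post correspondence problem. The set of instances without a solution is therefore not recursively enumerable.

We regard $a$, $b$, $\mathsf{nil}$ and $\mathsf{ok}$ as public constants. For a word $u=a_1\cdots a_l$, let $u\cdot t=\langle a_1,\dots,a_l,t\rangle$, which is $t$ when $u$ is empty. Let $\mathsf{conf}(w)=\langle u(w)\cdot\mathsf{nil},\,v(w)\cdot\mathsf{nil}\rangle$.

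Over $\Sigma_{\mathsf{enc}}$, define
$$[t_1=t_2]_n\,t\ :=\ \mathsf{dec}\big(\mathsf{enc}(t,\langle t_1,n\rangle),\langle t_2,n\rangle\big).$$
For messages $t_1,t_2,t$, this reduces to $t$ if $t_1=t_2$. Otherwise it is in normal form, and we call it a *residue*.

**Definition 2.** In the protocol $\Pi_P$, the reader sends $\mathsf{ok}$ and receives one message. The tag has nonces $n_*,n_0,\dots,n_r,m$. It receives $x$ and answers
$$\langle e_*,e_0,\dots,e_r,d_1,d_2\rangle,\qquad e_j=\mathsf{aenc}(p_j,n_j),\qquad d_i=\mathsf{enc}(y_i,m),$$
where $y$ abbreviates $\mathsf{adec}(x)$, $y_i$ abbreviates $\mathsf{proj}_i(y)$, and
$$\begin{aligned}
p_*&=k,\\
p_0&=[y=k]_{n_0}\ \mathsf{conf}(\varepsilon),\\
p_j&=[y=\langle y_1,y_2\rangle]_{n_j}\ \langle u_j\cdot y_1,\ v_j\cdot y_2\rangle\qquad(1\le j\le r).
\end{aligned}$$

The protocol performs no test, so it is well-authenticating.

We write $x^s,y^s,p^s_j,\dots$ for the values in a tag session $s$, and call the $e^s_j$ and $d^s_i$ its *tokens*. Each $p^s_j$ is a key, a pair or a residue. Tokens with different nonces differ, so the only possible coincidence between tokens is $d^s_1=d^s_2$. It occurs exactly when $y^s$ has the form $\langle z,z\rangle$. We then call $s$ *balanced*.

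### 4.2 What the attacker can deduce

Let $\phi$ be the frame of a run of one of the three processes. Take a variable $X_t$ for each token $t$ output in $\phi$, and let $\theta$ map $X_t$ to $t$. Then $\phi=\hat\phi\theta$, where the *abstract frame* $\hat\phi$ contains only $\mathsf{ok}$ and tuples of variables. A *skeleton* is a term in normal form built from these variables and public symbols.

**Lemma 1.**

1. *The substitution $\theta$ maps skeletons injectively to normal forms.*
2. *For every recipe $R$, $(R\phi){\downarrow}=((R\hat\phi){\downarrow})\theta$.*
3. *A message is deducible if and only if it is a token of $\phi$, or is $f(t_1,\dots,t_l)$ with $f$ public and all $t_i$ deducible. No name and no residue is deducible.*

*Proof.* No skeleton is mapped to a name. The second argument of a token is a name, so a token is the image of its own variable only. Injectivity follows by induction.

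Let $f(\hat t_1,\dots)$ be a skeleton whose arguments have normal images, and suppose that its image is a redex. If $\hat t_1$ is not a variable, it has the same head as its image. The skeleton is then itself a redex, by injectivity when $f=\mathsf{dec}$. If $\hat t_1$ is a variable, then, as $\mathsf{adec}$ is private, the redex is $\mathsf{dec}(\mathsf{enc}(\cdot,m),m)$, and a skeleton is mapped to the name $m$. Both cases are impossible, which proves (1).

Item (2) follows because rewriting is closed under substitution. Every token is obtained from an output by projections, so the deducible messages are exactly the images of skeletons. This gives (3). In particular, a residue is not a token, so deducing it would require its nonce. ∎

**Lemma 2.** *If $y^s$ or $p^s_j$ is a pair, then it is deducible when $s$ receives its input.*

*Proof.* We use induction on the order of inputs. If $y^s$ is a pair, then $x^s=\mathsf{aenc}(y^s,z)$ for some $z$. By Lemma 1, either $y^s$ is deducible, or $x^s$ is a token of an earlier session and the induction hypothesis applies. If $p^s_j$ is a pair, then either it is $\mathsf{conf}(\varepsilon)$, or $y^s$ is a pair and $p^s_j$ is computed from it by public symbols. ∎

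### 4.3 Frame opacity

**Proposition 1.** *Suppose that $P$ has no solution of length at most $L$. Then the frame of every execution of $\mathcal M_{\Pi_P,k}$ with at most $L$ tag sessions is statically equivalent to its syntactical idealisation.*

*Proof.* Fix the order of actions and the recipes. Since nothing can fail, the execution can be replayed under any assignment $\kappa$ of keys to tag sessions, giving a frame $\phi_\kappa$ and a substitution $\theta_\kappa$. The real frame is one of these frames. Up to renaming, the idealised frame is another, with pairwise distinct keys.

Name the token variables by session and component, identifying those of $d^s_1$ and $d^s_2$ when $s$ is balanced. The abstract frame then depends only on which sessions are balanced. By Lemma 1(1, 2), it suffices to show that this does not depend on $\kappa$.

We prove by induction that the $l$-th tag session $s$ to receive an input has one of two properties.

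- **(A)** There is a skeleton $\hat y^s$, independent of $\kappa$, with $y^s=\hat y^s\theta_\kappa$ for all $\kappa$.
- **(B)** For each $\kappa$, either $y^s$ is not a pair, or $y^s=\mathsf{conf}(w)$ with $|w|\le l$.

Under (A), $y^s$ is a pair exactly when $\hat y^s$ is. By injectivity, $s$ is balanced exactly when $\hat y^s$ has the form $\langle\hat z,\hat z\rangle$. Under (B), $s$ is never balanced, by the assumption on $P$. In both cases the answer is independent of $\kappa$.

Assume the claim for all earlier sessions. The abstract frame at the input of $s$ is then independent of $\kappa$, and so is the skeleton $\hat x$ computed by its recipe. There are three cases.

- If $\hat x=\mathsf{aenc}(\hat p,\hat z)$, then (A) holds with $\hat y^s=\hat p$.
- If $\hat x$ is the variable of a token $e^{s'}_j$, then $y^s=p^{s'}_j$. Suppose that $1\le j\le r$ and that $s'$ satisfies (A) with a pair $\langle\hat y_1,\hat y_2\rangle$. Then $s$ satisfies (A) with $\langle u_j\cdot\hat y_1,v_j\cdot\hat y_2\rangle$. Otherwise, for each $\kappa$, $y^s$ is a key, a residue, $\mathsf{conf}(\varepsilon)$, or $\mathsf{conf}(wj)$ with $|w|<l$. So (B) holds.
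- In the remaining case $x^s$ does not have head $\mathsf{aenc}$. Then $y^s$ has head $\mathsf{adec}$, and (B) holds. ∎

**Proposition 2.** *If $P$ has a solution, then $\Pi_P$ is neither unlinkable nor anonymous.*

*Proof.* Let $w=i_1\cdots i_N$ be a solution. Run $N+3$ tag sessions one after another, the first two with the same key. Session 1 receives $\mathsf{ok}$. The following sessions receive, in turn, the components $e_*,e_0,e_{i_1},\dots,e_{i_N}$ of the preceding answer. Then $y^2=k$, $y^3=\mathsf{conf}(\varepsilon)$ and $y^{N+3}=\mathsf{conf}(w)$. The attacker observes $d_1=d_2$ in the last answer.

In an execution of $\mathcal S_{\Pi_P}$ with the same observable actions, each output comes from the session that has just received an input. The first two keys differ, so $y^3$ is a residue, and so is each later $y^s$. The equality fails.

For anonymity, replace the first two sessions by one session with key $\mathsf{id}_0$ and input $\mathsf{aenc}(\mathsf{id}_0,\mathsf{ok})$. The final equality again holds. In $\mathcal M_{\Pi_P}$ no key equals $\mathsf{id}_0$, so it fails. ∎

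### 4.4 Main result

By Proposition 1 and the undecidability of Post's problem, no computable function of $P$ bounds the number of sessions needed to refute frame opacity. For queries, the bound does not even depend on $P$.

**Theorem 1.** *The protocols $\Pi_P$ over $\Sigma_{\mathsf{enc}}$ are well-authenticating and have the following properties.*

1. *If a query $q$ fails on $\mathcal M_{\Pi_P}$, $\mathcal S_{\Pi_P}$ or $\mathcal M_{\Pi_P,k}$, then it fails in a run of that process with at most $2|q|$ sessions. Given $P$, the placement of events and $q$, it is decidable whether $q$ holds on each of these processes.*
2. *The following statements are equivalent, and hence undecidable:*
   - *(a) $P$ has no solution;*
   - *(b) frame opacity holds on $\mathcal M_{\Pi_P,k}$ for the syntactical idealisation;*
   - *(c) frame opacity holds on $\mathcal M_{\Pi_P}$ for some idealisation;*
   - *(d) $\Pi_P$ is unlinkable;*
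   - *(e) $\Pi_P$ is anonymous with respect to $k$.*

*Proof.* Item 1 is proved in the Appendix. Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate. The theorem of [14] gives (c)⇒(d) and (b)⇒(e). Proposition 2 gives (d)⇒(a) and (e)⇒(a). ∎

A *query-based verifier* is an algorithm that reads $\Pi$ and has an oracle for queries on $\mathcal M_\Pi$, $\mathcal S_\Pi$ and $\mathcal M_{\Pi,k}$. It may choose events and queries adaptively, may perform any other computation, and need not terminate.

**Corollary 1.** *If a query-based verifier accepts only unlinkable protocols, then it fails to accept infinitely many well-authenticating protocols that are frame opaque for the syntactical idealisation.*

*Proof.* On the protocols $\Pi_P$ the oracle is computable, so the accepted instances $P$ form a recursively enumerable set. None of them has a solution. If only finitely many instances without a solution were missed, the set of all such instances would be recursively enumerable. ∎

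## 5 Protocols with only a MAC

We now remove encryption, equations and private symbols.

### 5.1 Undecidability

Over $\Sigma_{\mathsf{mac}}$, write $\mathsf{node}(l,x,y,z)=\mathsf{mac}(\langle l,x,y,z\rangle,k)$. The protocol $H_P$, in which the tag has nonces $n$ and $m$, is

$$\begin{array}{rll}
1.&\text{Reader}\to\text{Tag}:&\mathsf{ok}\\
2.&\text{Tag}\to\text{Reader}:&n\\
3.&\text{Reader}\to\text{Tag}:&\langle l,x,y,z\rangle\\
4.&\text{Tag}\to\text{Reader}:&\langle A_0,\dots,A_r,B_1,B_2\rangle
\end{array}$$

where

$$\begin{aligned}
A_0&=\mathsf{node}(l,\ u_0\cdot\mathsf{nil},\ v_0\cdot\mathsf{nil},\ n),\\
A_j&=\mathsf{node}\big(l,\ u_j\cdot x,\ v_j\cdot y,\ \mathsf{node}(\langle n,l\rangle,x,y,z)\big)\qquad(1\le j\le r),\\
B_1&=\mathsf{mac}(y,m),\qquad B_2=\mathsf{mac}(\mathsf{node}(l,x,x,z),m).
\end{aligned}$$

The honest reader puts $\mathsf{ok}$ in all four fields. The only non-empty conditional is the tag's splitting of message 3, which stops the session on failure. It is safe, so $H_P$ is well-authenticating.

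We idealise $n$ and the components of message 4 by distinct name variables, and keep the reader's outputs. A tag session is *open* from the output of $n$ until it terminates.

Call the components of message 4 *tokens*. Their MAC keys are never deducible. Indeed, consider constructor terms over variables standing for the distinct tokens and published nonces. Substituting back never yields a key $k$ or a nonce $m$, so it is injective, as in Lemma 1. It also commutes with projections, including their failure. This has two consequences.

- Every deducible MAC under a tag's key is a token.
- If the tokens at different positions of a frame are pairwise distinct, then the frame is statically equivalent to its idealisation.

A token $A_0$ has a name as its last field, whereas $A_j$ with $j\geq1$ has a MAC. Either kind determines the nonce $n$ of its session. Within a session, $A_1,\dots,A_r$ differ because the pairs $(u_j,v_j)$ do. The key $m$ is used only for $B_1$ and $B_2$ of one session. So the only possible coincidence is $B_1=B_2$ within a session.

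**Lemma 3.** *If $B_1=B_2$ in a session with key $k$, then $P$ has a solution $w$ such that, at some point of the execution, $|w|+1$ sessions with key $k$ are open.*

*Proof.* In that session $y=\mathsf{node}(l,x,x,z)$. Both $y$ and $z$ are fields of an input. So $y$ is a token with key $k$ whose last field is deducible.

Suppose that such a token is an $A_j$ with $j\ge1$. Its last field is a deducible MAC under $k$, hence a token. The last field of this smaller token is a field of the input from which $A_j$ was computed, so it too is deducible. We can therefore descend until we reach an $A_0$.

This gives tokens $t_0,\dots,t_N=y$, output by sessions $s_0,\dots,s_N$ with key $k$ and nonces $n_0,\dots,n_N$. The token $t_0$ is an $A_0$. For $j\ge1$, $t_j$ is an $A_{i_j}$ with $i_j\geq1$ and last field $t_{j-1}$. By induction, the middle fields of $t_j$ are $u(i_1\cdots i_j)\cdot\mathsf{nil}$ and $v(i_1\cdots i_j)\cdot\mathsf{nil}$. They are equal in $t_N$, so $w=i_1\cdots i_N$ is a solution.

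The first fields $l_j$ of the $t_j$ satisfy $l_{j-1}=\langle n_j,l_j\rangle$. They are distinct, and $l_j$ is the first field received by $s_j$, so the sessions are distinct. Now consider message 3 of each session.

- For $s_0$ it contains $l_0$, hence $n_1,\dots,n_N$.
- For $s_1$ it contains $l_1$ and $n_0$.
- For $s_j$ with $j\ge2$ it contains $t_{j-2}$, hence $t_0$, hence all the nonces.

A nonce cannot occur in an input before its session has published it. So all $N+1$ sessions publish their nonces before any of them receives message 3. ∎

**Theorem 2.** *The protocols $H_P$ over $\Sigma_{\mathsf{mac}}$ are well-authenticating. If $P$ has no solution, then frame opacity holds on $\mathcal M_{H_P}$ and $H_P$ is unlinkable. Otherwise $H_P$ is not unlinkable, and no idealisation gives frame opacity. Both properties are therefore undecidable for these protocols.*

*Proof.* If there is no solution, Lemma 3 shows that tokens never coincide. Frame opacity follows, and unlinkability follows by [14].

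Let $i_1\cdots i_N$ be a solution, and write $\mathsf{conf}(i_1\cdots i_j)=\langle x_j,y_j\rangle$. The attacker opens sessions $s_0,\dots,s_N$ with one key and learns $n_0,\dots,n_N$. He sets $l_N=\mathsf{nil}$, $l_{j-1}=\langle n_j,l_j\rangle$ and $t_{-1}=n_0$, and proceeds as follows.

1. He sends $\langle l_0,\mathsf{ok},\mathsf{ok},\mathsf{ok}\rangle$ to $s_0$, whose $A_0$ is $t_0=\mathsf{node}(l_0,x_0,y_0,t_{-1})$.
2. For $j=1,\dots,N$ he sends $\langle l_j,x_{j-1},y_{j-1},t_{j-2}\rangle$ to $s_j$, whose $A_{i_j}$ is $t_j=\mathsf{node}(l_j,x_j,y_j,t_{j-1})$.
3. He opens one more session with that key and sends $\langle l_N,x_N,t_N,t_{N-1}\rangle$. Since $x_N=y_N$, he observes $B_1=B_2$.

No output of $\mathcal S_{H_P}$ passes this test. It would require a session to receive a token under its own key before answering, and no other session has that key. Thus $H_P$ is not unlinkable, and by [14] no idealisation gives frame opacity. ∎

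### 5.2 A hierarchy of games

A *population* is a finite family of devices, running alongside the readers. Each device has its own channel and a secret key, and runs tag sessions one after another. The *width* of a population is the largest number of devices that share a key.

A protocol *passes the games of width $N$* if any two populations of width at most $N$ on the same channels are trace equivalent. When tags are sequential devices, the two- and three-agent games described in [14, §3.3] compare populations of width at most 3. Their phases only restrict the attacker.

**Corollary 2.** *For every $N\ge1$, some well-authenticating protocol over $\Sigma_{\mathsf{mac}}$ passes the games of width $N$, fails those of width $N+1$, and is not unlinkable.*

*Proof.* Take $H_P$ with $r=1$, $(u_0,v_0)=(a^N,\varepsilon)$ and $(u_1,v_1)=(\varepsilon,a)$. The only solution has length $N$.

Up to channel names, executions of a population are executions of $\mathcal M_{H_P}$. At width at most $N$, Lemma 3 shows that every frame is statically equivalent to its idealisation, which does not depend on keys. Two such populations can therefore match each other action by action. By static equivalence, each recipe and each splitting of message 3 succeeds on both sides or on neither.

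With $N+1$ devices sharing a key, the attack of Theorem 2 produces $B_1=B_2$. With distinct keys on the same channels the width is 1, and this never happens. ∎

## 6 Limitations of our results

**The process that is queried.** Corollary 1 concerns queries on the protocol itself. Some such restriction is unavoidable. Failure of frame opacity for $\Pi_P$ is an instance of Post's problem, so it can be encoded as an attack on secrecy in a different protocol.

**The form of conclusions.** Theorem 1 becomes false if $\mathsf K$ may be applied to existential variables. With an event $\mathsf{in}$ placed after the tag's input, consider
$$\mathsf{in}(k,\bar n,\mathsf{aenc}(\langle z,z\rangle,z_1))@i\ \Rightarrow\ \exists j,k',\bar n',p,z_2.\ \mathsf{in}(k',\bar n',\mathsf{aenc}(p,z_2))@j\wedge\mathsf K(z_2).$$
The attack of Proposition 2 violates this formula. If $P$ has no solution, the formula holds: a balanced session then satisfies (A), and (A) always originates in a ciphertext built by the attacker. So the formula is undecidable on our family. In effect, it forbids forgeries throughout the run. We leave open whether a complete method exists with such formulas. Message disequalities on existential variables are not covered either.

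**Primitives and devices.** Theorem 1 uses decryption that never fails, as does the model of PACE in [14], and projections that never fail. For $H_P$ we prove undecidability but no separation from queries. Corollary 2 needs sequential devices, since one device with $N+1$ concurrent sessions suffices for the attack.

## 7 Conclusion

Secrecy and correspondence queries on a protocol, in the sense of Definition 1, cannot replace frame opacity without loss, whatever computable checks accompany them. Sound criteria of this kind remain possible, and they may be complete for restricted classes. For pairs and a MAC, Theorem 2 shows that any complete criterion must rest on undecidable checks, even when well-authentication is trivial. It would be interesting to characterise the equational theories that admit a complete query-based verifier.

## Appendix

We prove item 1 of Theorem 1. Fix a run $\rho$ of one of the three processes, and a valuation $\nu$ of the universal variables that makes the premise of $q$ true and its existential conclusion false. We build a small run that still satisfies the premise and maps homomorphically into $\rho$.

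### A Choice of sessions

A message *belongs* to a session $s$ if, for some nonce $n$ of $s$, it has one of the forms
$$n,\qquad\mathsf{aenc}(\cdot,n),\qquad\mathsf{enc}(\cdot,n),\qquad\mathsf{dec}(\cdot,\langle\cdot,n\rangle).$$
A message belongs to at most one session. Tokens and residues belong to the session that computes them.

Let $V_0$ consist of the values under $\nu$ of the universal message variables and of all subterms of message terms in the premise. A session is a *core* session if some element of $V_0$ belongs to it, or if it performs a step $\nu(i)$. There are at most $|q|$ core sessions. A message is *foreign* if it belongs to a session outside the core. No element of $V_0$ is foreign.

Let $V$ consist of:

- the elements of $V_0$;
- the parameters and inputs of core sessions;
- for each core tag session that has received an input, the values of all subterms of the answer in Definition 2.

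The cardinality of $V$ is bounded by a computable function of $P$ and $q$.

An input of a core tag session is *imported* if it is foreign and has head $\mathsf{aenc}$. Its second argument is a name, so by Lemma 1 it is a token $e^{s'}_j$ of a session $s'$ outside the core. Both this token and its plaintext lie in $V$. If $j=*$, we call $s'$ *auxiliary*. Each session has one input, so there are at most $|q|$ auxiliary sessions.

### B Abstraction of messages

For each of the finitely many messages $t$ needed below, choose a public constant $c_t$ and a name $o_t$. We take them pairwise distinct, different from $\mathsf{id}_0$, and absent from $\Pi_P$, $q$, $\rho$ and $\nu$. Let $\gamma$ replace $c_t$ and $o_t$ by $t$ and then normalise. The equations are stable under this replacement, so $\gamma$ commutes with the evaluation of every term of $q$ or $\Pi_P$.

Define $\alpha$ on the subterms of elements of $V$ by recursion.

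- **(a)** If $e$ is imported and its plaintext is a key, then $\alpha(e)=e$.
- **(b)** If $e=\mathsf{aenc}(p,n)$ is imported and $p$ is a pair, then $\alpha(e)=\mathsf{aenc}(\alpha(p),c_n)$.
- **(c)** If $e=\mathsf{aenc}(p,n)$ is imported and $p$ is a residue, then $\alpha(e)=c_e$ and $\alpha(p)=\mathsf{adec}(c_e)$.
- **(d)** Names are fixed. If $t=f(t_1,\dots,t_l)$, with $l\ge0$, lies in $V$ and is not foreign, then $\alpha(t)=f(\alpha(t_1),\dots,\alpha(t_l))$.
- **(e)** In all other cases, $\alpha(t)=c_t$ if $t$ is deducible at the end of $\rho$, and $\alpha(t)=o_t$ otherwise.

Clauses (a)–(c) concern foreign messages other than names, so they do not overlap with (d). In (c), the residue $p$ determines $n$, and hence $e$. Thus $\alpha$ is well defined. It fixes the parameters of core sessions and the keys in (a).

**Lemma 4.**

1. *We have $\gamma(\alpha(t))=t$. In particular, $\alpha$ is injective.*
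2. *Each $\alpha(t)$ is in normal form.*
3. *Let $f(t_1,\dots,t_l){\downarrow}=t$ be a step in the bottom-up evaluation of a term of the premise or of the answer of a core tag session. Then $f(\alpha(t_1),\dots,\alpha(t_l)){\downarrow}=\alpha(t)$.*

*Proof.* Item (1) follows by induction. In (c) we use $\mathsf{adec}(e){\downarrow}=p$.

For (2), only clause (d) could create a redex $f(\alpha(t_1),\dots)$. If $\alpha(t_1)$ is a pair or has head $\mathsf{enc}$ or $\mathsf{aenc}$, then $t_1$ has the same head. For $\mathsf{enc}$, moreover, $t_1$ falls under (d), and equality of the abstracted keys implies equality of the original keys by (1). So $f(t_1,\dots)$ would already be a redex.

For (3), the case where $f=\mathsf{adec}$ and $t_1$ is imported follows directly from (a)–(c). Two cases remain.

Suppose that $f(t_1,\dots,t_l)$ is normal. In the premise, $t\in V_0$. In the answer of a core session $s$, inspection of Definition 2 shows that $t$ belongs to $s$ or to no session. So $t$ is not foreign, and (d) applies.

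Suppose that it is a redex. In the premise, $t_1\in V_0$. In an answer, $t_1$ is a pair, a symmetric encryption whose key is a pair, or an input with head $\mathsf{aenc}$ that is not imported. So $t_1$ lies in $V$ and is not foreign. By (d), the same rewrite rule applies after abstraction and yields $\alpha(t)$. ∎

### C The small run

Let $\rho'$ keep the steps of the core and auxiliary sessions, in their original order and with their original parameters. A core session receives $\alpha(x)$ in place of its input $x$, and an auxiliary session receives $c_x$. Outputs and events are recomputed. We identify each step of $\rho'$ with the step of $\rho$ from which it comes.

By Lemma 4(3), a core session outputs the $\alpha$-images of its original tokens. An auxiliary session outputs its original $e_*$, which does not depend on its input. The map $\gamma$ sends each input of $\rho'$ to the original input. It therefore does the same for each token and each event.

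**Lemma 5.** *Let $t$ be in the domain of $\alpha$.*

1. *If $t$ is deducible after step $i$ of $\rho$, then $\alpha(t)$ is deducible from the outputs of $\rho'$ up to that step. In particular, $\rho'$ is a run of the same process as $\rho$.*
2. *If $\alpha(t)$ is deducible at the end of $\rho'$, then $t$ is deducible at the end of $\rho$.*

*Proof.* Both items are proved by induction on $t$.

For (1), Lemma 1 shows that $t$ is neither a name nor a residue, and that if $t$ is a token then it has been output by step $i$. In (a), the auxiliary session outputs $t$ at the same step. In (b), the plaintext is deducible by Lemma 2, and we apply the induction hypothesis to it. In (c) and (e), $\alpha(t)$ is a public constant. In (d), either $t$ is a token of a core session, which outputs $\alpha(t)$, or $t$ has a public head and deducible arguments, to which the induction hypothesis applies.

Thus every input of $\rho'$ is deducible in time. We have only deleted whole sessions and changed inputs, and the roles perform no test. So $\rho'$ is a run of the same process.

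For (2), imported messages are deducible in $\rho$, and so are the messages mapped to $c_t$ by (e). By Lemma 1, names and the terms $\mathsf{adec}(c_e)$ are not deducible in $\rho'$. This leaves $t=f(t_1,\dots,t_l)$ in clause (d). If $\alpha(t)$ is a token output in $\rho'$, then $t=\gamma(\alpha(t))$ is a token output in $\rho$. Otherwise $f$ is public and all $\alpha(t_i)$ are deducible, so the induction hypothesis applies. ∎

### D Final proof

Let $\nu'$ agree with $\nu$ on positions and be $\alpha\circ\nu$ on message variables.

*The premise holds in $\rho'$ under $\nu'$.* By Lemma 4(3), each of its terms evaluates to the $\alpha$-image of its former value. Equalities are therefore preserved, and so are disequalities, by injectivity. The steps $\nu(i)$ are performed by core sessions, so event atoms and comparisons of positions are preserved. Lemma 5 handles the positive and negative $\mathsf K$ literals.

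*The conclusion has no witnesses in $\rho'$.* Suppose that it had some. Keep the position witnesses and apply $\gamma$ to the message witnesses. This preserves events, equalities and comparisons of positions, and $\gamma\circ\nu'=\nu$ on message variables. The conclusion is a positive combination of such atoms, so it would have witnesses in $\rho$ under $\nu$, a contradiction.

Thus $q$ fails in $\rho'$, which has at most $2|q|$ sessions.

*Decidability.* Outside $V$, the map $\alpha$ takes only names and constants as values. So for $t\in V$, every other subterm of $\alpha(t)$ lies in $\alpha(V)$, and $\alpha(t)$ has depth at most $|V|+1$. The inputs of $\rho'$ and the values of $\nu'$ therefore have computably bounded size. Up to renaming of names and fresh constants, this leaves finitely many candidates $(\rho',\nu')$, which can be enumerated.

For each candidate, Lemma 1(3) lets us check that it is a run and that it satisfies the premise. After choosing the existential positions and a disjunct, the conclusion is a unification problem modulo the equations. Unification is decidable, by basic narrowing, for a finite convergent rewrite system in which all basic narrowing derivations from right-hand sides terminate [15]. This applies here because all right-hand sides are variables. Hence we can decide whether some candidate violates $q$. ∎
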